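# Non-negative Matrix Factorization with Relative $\mathcal L_1$ or Frobenius Error: $O(r^2)$ Factors in Near-Linear Time for Fixed $r$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized algorithm that factors an arbitrary non-negative $m\times n$ matrix into non-negative matrices. Its entrywise $L_1$ error is at most $1+\epsilon$ times that of the best non-negative factorization of inner dimension $r$, plus a rounding term $\delta$. The output has inner dimension $O(r^2)$, independent of $m$, $n$ and $\epsilon$. The running time is $2^{\mathrm{poly}(r/\epsilon)}\,mn$ times a polynomial in the bit length of the entries and in $\log(mn/\delta)$. The same holds for the Frobenius norm. Nothing is assumed about separability, conditioning or noise. The basis vectors are in general not columns of the input. Under the randomized Gap Exponential Time Hypothesis, we show that no comparably fast method selecting $O(r)$ input columns comes within a factor $n^{1-a}$ of the $L_1$ error of the best $r$ columns, for any constant $a>0$.

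**CCS CONCEPTS:** Computing methodologies → Non-negative matrix factorization; Theory of computation → Approximation algorithms analysis.

**KEYWORDS:** NMF, relative error, fixed-parameter algorithms

## 1 INTRODUCTION

Non-negative matrix factorization (NMF) describes data as sums of a few non-negative parts. Given $X\in\mathbb R_+^{m\times n}$ and a small integer $r$, it seeks $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$ with $X\approx WH$. It is used in topic modeling, hyperspectral unmixing and source separation, where a factorization is usually judged by its total error over all entries.

Most provable algorithms control a different quantity. They assume that $X$ is nearly separable, so that $W$ can be found among the columns of $X$, and they bound the error in terms of the noisiest column. Nagpal, Sharma, Garg and Kumar [21] pointed out that one bad column then spoils the guarantee for all the others. They proposed to minimize the total $L_1$ error directly, without an estimate of the noise. They proved that their linear program (LP) is correct on noiseless data and studied noisy data experimentally.

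Their work raises a basic question. Can a fast algorithm guarantee, on every input, a total error close to the best possible? In this paper we show that it can when $r$ is fixed, provided that it may use $O(r^2)$ basis vectors which need not be columns of $X$. The algorithm competes with all factorizations of inner dimension $r$, separable or not. To our knowledge, no earlier algorithm running in time $f(r)\,\mathrm{poly}(m,n)$ achieves even a constant factor for general NMF with an inner dimension that depends only on $r$.

Section 2 defines the problem and reviews earlier algorithms. Section 3 gives the algorithm and its analysis. Section 4 proves the lower bound for column selection, and Section 5 lists open questions.

## 2 NON-NEGATIVE MATRIX FACTORIZATION WITH TOTAL ERROR

Fix $p\in\{1,2\}$. For a matrix or vector $M$, let $\|M\|=(\sum|m_{ij}|^p)^{1/p}$. Distances refer to this norm, and $x_j$ is the $j$-th column of $X$. Define

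$$\mathrm{opt}(X)=\min_{W\in\mathbb R_+^{m\times r},\,H\in\mathbb R_+^{r\times n}}\|X-WH\|,\qquad \mathrm{sep}(X)=\min_{|K|\le r,\ H\ge0}\|X-X_KH\|,$$

where $X_K$ consists of the columns indexed by $K$. For $X\ge0$ we have $\mathrm{opt}(X)\le\mathrm{sep}(X)$. We also apply $\mathrm{opt}$ to matrices with negative entries.

### 2.1 Algorithms for Separable and General NMF

**LP methods for near-separable NMF:** The methods of [1, 5, 10, 18] take polynomial time. Their guarantees require the noise in every column to be small compared with a conditioning parameter of $W$.

**$L_1$ column selection:** Kumar and Sindhwani [15] and Nagpal et al. [21] work with the total $L_1$ loss and prove recovery for exactly separable inputs. Bhaskara and Lattanzi [4] allow arbitrary noise and extra columns. If $\mathrm{sep}(X)=\eta\|X\|$, their error bound is of order $\sqrt\eta\,\|X\|$, whose ratio to the optimum is unbounded as $\eta\to0$.

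**Exact NMF:** Arora, Ge, Kannan and Moitra [1] and Moitra [19] decide whether $\mathrm{opt}(X)=0$, the latter in time $(2^rmn)^{O(r^2)}$. Time $(mn)^{o(r)}$ is impossible under the Exponential Time Hypothesis [1]. Computing $\mathrm{opt}(X)$ is NP-hard already for $r=1$ when $p=1$ [23], and for $r=2$ when $p=2$ [25].

**Approximate NMF:** The closest earlier result is [1, Theorem 1.7]. For $p=2$ and $\mathrm{opt}(X)\le\eta\|X\|$, it achieves error $O(\eta^{1/2}r^{1/4})\|X\|$ in time $2^{\mathrm{poly}(r\log(1/\eta))}\mathrm{poly}(m,n)$. We obtain $(1+\epsilon)\eta\|X\|+\delta$, at the price of a larger inner dimension.

**Factorization without sign constraints:** Relative error in $L_1$ is known when the factors may be negative [2, 7, 24]. Mahankali and Woodruff [16] achieve a factor $1+\epsilon$ with rank $3r$ in time $2^{\mathrm{poly}(r/\epsilon)}+\mathrm{poly}(mn)$. These results do not bound the non-negative rank of the output. Small submatrices, which determine the ordinary rank, do not determine the non-negative rank [19].

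### 2.2 Tools

**Fact 1 (Auerbach):** Every $D$-dimensional normed space has a basis of unit vectors $P_1,\dots,P_D$ with $|z_k|\le\|\sum_l z_lP_l\|$ for all $z$ and $k$.

**Fact 2 (sign patterns [3, Chapters 7 and 13]):** Any $q\ge2$ real polynomials of degree at most $\Delta$ in $\nu$ variables realize at most $(q\Delta)^{O(\nu)}$ sign patterns. For rational coefficients, a real algebraic point for each pattern can be computed in time $(q\Delta)^{O(\nu)}$ times a polynomial in the bit length.

We combine this with an elementary observation. The solvability of $O(\ell)$ linear inequalities in $O(\ell)$ unknowns is determined by the signs of the $2^{O(\ell)}$ minors of the augmented matrix. Indeed, it suffices to test the basic solutions by Cramer's rule.

**Fact 3 (sampling [6, Section 3]):** The Rademacher average of a function class on points $x_1,\dots,x_N$ is $\mathbb E\sup_f|\frac1N\sum_j\sigma_jf(x_j)|$, where the $\sigma_j$ are independent random signs. For an i.i.d. sample, the expected largest gap between sample mean and true mean is at most twice the expected Rademacher average. If the class has at most $M$ restrictions to the points and every $f$ satisfies $|f|\le\Psi$, the Rademacher average is at most

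$$\Big(\frac{2\ln(2M)}N\Big)^{1/2}\Big(\frac1N\sum_j\Psi(x_j)^2\Big)^{1/2}.$$

**Fact 4 (Kashin [14]; see [22, Chapter 6]):** There is an absolute constant $C_0$ with the following property. With probability greater than $1/2$, all vectors $x$ in a uniformly random subspace of $\mathbb R^k$ of a given dimension at most $2k/3$ satisfy $\|x\|_2\le C_0\|x\|_1/\sqrt k$.

## 3 NMF WITH RELATIVE ERROR

We first compute a coarse factorization, whose error is within a factor $\mathrm{poly}(r)$ of the optimum. Its residuals then tell us which columns to sample.

**Algorithm 1: NMF with relative error**

*Input:* $X$, $r$, $\epsilon$, $\delta$. *Output:* $W,H\ge0$ of inner dimension $O(r^2)$.

1. Approximate $X$ by a matrix $B$ of rank at most $3r$, ignoring signs (Claim 1).
2. By reweighting the rows and columns, compute a list of templates, each of which approximately factors a submatrix of $B$ (Claims 2 and 3).
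3. Draw $O(r)$ templates and combine them into a coarse factorization $W_0H_0$ (Claims 4 to 6).
4. Sample $\mathrm{poly}(r/\epsilon)$ columns of $X$ according to their residuals, and rescale them (Claims 7 and 8).
5. For every subset $J$ of the sample, compute a basis $W_J$ for these columns. At the top level, do this by running the algorithm on the transposed submatrix. At the second level both dimensions are small, and the problem is solved directly.
6. Return the best basis $W=[W_0,W_J]$, with its optimal coefficients $H$.

THEOREM 3.1. *Let $p\in\{1,2\}$, $r\ge1$ and $\epsilon,\delta\in(0,1)$. Let $X$ be a non-negative $m\times n$ matrix whose entries are $L$-bit integers. With probability at least $0.9$, Algorithm 1 returns non-negative rational matrices $W$ and $H$ of inner dimension $O(r^2)$ such that*

$$\|X-WH\|\le(1+\epsilon)\,\mathrm{opt}(X)+\delta .$$

*It uses $2^{\mathrm{poly}(r/\epsilon)}\,mn\,\mathrm{poly}(b)$ bit operations, where $b=L+\log(mn/\delta)$. All implied constants are absolute.*

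If $\operatorname{rank}X>r$, the term $\delta$ can be absorbed into the relative error. In that case $X$ has a nonsingular integer submatrix of order $r+1$, whose least singular value gives $\mathrm{opt}(X)\ge((r+1)2^L)^{-r}$.

We call an algorithm *fast* if it meets the time bound of the theorem. Section 3.1 analyzes steps 1 to 3, Section 3.2 analyzes steps 4 to 6, and Section 3.3 checks the running time. Success probabilities are raised throughout by repeating a procedure and keeping its best output.

Several ingredients have earlier sources. Claim 1 uses adaptive sampling [9] and maximal determinants [7]. Its error bound is weaker than that of [16], and we prove it to obtain near-linear time. Templates are extended formulations in the sense of Yannakakis [26], and rank-one shifts of such factorizations were studied by Hrubeš [13]. Reweighting followed by subsampling comes from Clarkson [8] and from Moran and Yehudayoff [20]. Claim 5 uses the double sampling argument for $\epsilon$-nets [12]. The vectors in Claim 4 are dual certificates of the kind used in compressed sensing.

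### 3.1 Correctness of the Coarse Factorization

**Claim 1:** A fast algorithm finds, with probability $0.99$, vectors $u_i,y_j\in\mathbb Q^{3r}$ such that the matrix $B$ with entries $b_{ij}=\langle u_i,y_j\rangle$ satisfies $\|X-B\|=O(r)\,\mathrm{opt}(X)$.

**Proof:** Write $\mathrm{opt}=\mathrm{opt}(X)$.

*First phase.* Choose $r$ columns in turn, each with probability proportional to the $p$-th power of its distance from the span of the earlier choices. Stop if all distances vanish.

After $t$ choices, work in the quotient normed space modulo that span. Let $\omega_t$ be the least sum of $p$-th powers of the distances from the columns to a subspace of dimension at most $r-t$. Then $\omega_0\le\mathrm{opt}^p$. Let $l_j$ be a point of an optimal subspace nearest to $x_j$. Put $e_j=\|x_j-l_j\|\le\|x_j\|$ and $S=\sum_j\|x_j\|^p$. Suppose that column $i$ is chosen next.

If $e_i>\|x_i\|/2$, then $\omega_{t+1}\le S\le4Se_i^p/\|x_i\|^p$. Otherwise take a functional $\phi$ of norm one with $\phi(l_i)=\|l_i\|$, and put $c_j=\phi(l_j)/\|l_i\|$. Then $|c_j|\le4\|x_j\|/\|x_i\|$. The vectors $l_j-c_jl_i$ span at most $r-t-1$ dimensions, and modulo $x_i$ the $j$-th of them is within $e_j+|c_j|e_i$ of $x_j$. In both cases

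$$\omega_{t+1}\le2\omega_t+32Se_i^p/\|x_i\|^p .$$

So the conditional expectation of $\omega_{t+1}$ is at most $34\omega_t$. With probability at least $1/2$, the best approximation $B_0$ in the span of the chosen columns therefore satisfies $\|X-B_0\|\le\Gamma\,\mathrm{opt}$, where $\Gamma=2\cdot34^r$.

*Second phase.* Let $Z=X-B_0$. Keep $2r$ slots, each initially holding the zero vector. In each of $O(r^2)$ steps, compute the distances $d_j$ from $z_j$ to the span of the slots. Then draw $j$ with probability proportional to $d_j^p$, and write $z_j$ into a uniformly random slot.

For the analysis, write $Z=F+E$ with $\operatorname{rank}F=D\le2r$ and $\|E\|=\mathrm{opt}$. Now put $e_j=\|E_j\|+\|z_j\|/\Gamma$, so that $\|e\|\le2\,\mathrm{opt}$ and $\|F_j\|\le\Gamma e_j$. Columns with $e_j=0$ are zero and can be ignored.

We follow a basis $g_1,\dots,g_D$ of the column space of $F$, in which $g_k$ is within distance $1$ of a multiple of the vector in slot $k$. It starts as an Auerbach basis. When $z_j$ enters slot $k$, we set $g_k=F_j/e_j$.

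If all coordinates of $F_j/e_j$ in the current basis lie in $[-2,2]$, then $d_j\le(1+2D)e_j\le5re_j$. While $\|d\|>20r\,\mathrm{opt}$, such a column is drawn with probability at most $1/2$. So with probability at least $1/(4r)$, the step replaces a basis vector whose coordinate exceeds $2$ in absolute value, which more than doubles $|\det(g_1,\dots,g_D)|$. In Auerbach coordinates this determinant starts at $1$ and never exceeds $D!\,\Gamma^D=2^{O(r^2)}$.

Hence, with probability $(4r)^{-O(r^2)}$, some step has $\|d\|\le20r\,\mathrm{opt}$. Adding the corresponding approximation of $Z$ to $B_0$ gives $B$. Repeat both phases $2^{\mathrm{poly}(r)}$ times. ∎

From now on a *line* is a row or a column of $B$. Put $R=17r$. A *template* is a pair $\theta=(A,G)$ with $A\in\mathbb R^{R\times(3r+1)}$ and $G\in\mathbb R^{R\times R}$. It assigns a cost $\kappa_c(\theta)\in[0,\infty]$ to every line $c$:

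- The cost of row $i$ is the least $\lambda\ge0$ for which some $w\ge0$ satisfies $A^Tw=(u_i,\lambda)$ and $G^Tw=0$.
- The cost of column $j$ is the least $e\ge0$ for which some vector of the form $h=A(y_j,e)+Gx$ is non-negative.

We call $w$ and $h$ *witnesses*. For any row and column of finite cost, they satisfy

$$\langle w,h\rangle=b_{ij}+\lambda e. \tag{1}$$

Thus a template has only $O(r^2)$ parameters, and its error on an entry is a row cost times a column cost. The next claim shows that little is lost by using errors of this form.

**Claim 2:** Some template $\theta^*$ satisfies $\sum_c\kappa_c(\theta^*)^p\le2(4r\,\mathrm{opt}(B))^{p/2}$.

**Proof:** Let $WH$ be optimal for $B$. The matrix $E=B-WH$ has rank $D\le4r$. Write $E=\sum_kP_kQ_k^T$, where the $P_k$ form an Auerbach basis of its column space. Define vectors $e$ and $\lambda$ by $e_j=\|E_j\|$ and $\lambda=\sum_k|P_k|$. Then $|Q_k|\le e$ entrywise, and $\|\lambda\|\|e\|\le4r\,\mathrm{opt}(B)$. With $P_k^\pm$ denoting the positive and negative parts,

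$$B+\lambda e^T=WH+\sum_k\big[P_k^+(e+Q_k)^T+P_k^-(e-Q_k)^T\big].$$

This is a non-negative factorization $W'H'$ of inner dimension at most $9r$. Rescale $\lambda$ and $e$ to have equal norms, keeping $\lambda e^T$ fixed.

Let $\hat U$ have rows $(u_i,\lambda_i)$. Append the columns of $\hat U^+$ and $\hat U^-$ to $W'$, append zero rows to $H'$, and pad with zeros to inner dimension $R$. There is now a matrix $A$ with $W'A=\hat U$. Let the columns of $G$ span $\ker W'$.

Row $i$ of $W'$ shows that row $i$ costs at most $\lambda_i$. Since $W'(H'_j-A(y_j,e_j))=0$, the column $H'_j$ shows that column $j$ costs at most $e_j$. ∎

Searching for $\theta^*$ over all lines at once would take time $(m+n)^{O(r^2)}$. We instead find many templates such that each line is cheap for almost all of them. Let $\gamma=2^{-C'r}$, for a large integer constant $C'$ fixed in Claim 5. Let $v_0=2^{-\mathrm{poly}(r,b)}$ be a small power of two, and put

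$$\tau=\sum_c\kappa_c(\theta^*)^p+(m+n)v_0^p .$$

**Claim 3:** A fast algorithm finds templates $\theta_1,\dots,\theta_T$ for which, with probability $0.99$, there are thresholds $q_c\ge0$ such that:

(a) every line $c$ has $\kappa_c(\theta_t)>q_c$ for at most $4\gamma T$ indices $t$;

(b) $\frac1T\sum_t\sum_c\min(\kappa_c(\theta_t),q_c)^p\le8\tau$.

**Proof:** Every line has a cap $v_c$, initially $v_0$. Put $V=\sum_cv_c^p$. Let $\ell_c(\theta)$ be $\min(1,\kappa_c(\theta)/v_c)$, rounded up to a multiple of $\gamma/32$. In round $t$ we find $\theta_t$ with

$$\sum_cv_c^p\,\ell_c(\theta_t)^p\le\tau+\gamma V/6, \tag{2}$$

and then multiply every $v_c$ by $1-\gamma+\ell_c(\theta_t)^p$.

To obtain (2), sample $N_0$ lines with probabilities $v_c^p/V$. Each value $\ell_c(\theta)$ is determined by the solvability of $O(1/\gamma)$ linear systems of size $O(r)$. The values on the sample are therefore determined by the signs of $N_02^{O(r)}$ polynomials of degree $O(r)$ in the entries of $\theta$.

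By Facts 2 and 3, some $N_0=2^{O(r)}$ makes the sample mean of $\ell_c(\theta)^p$ accurate to $\gamma/32$ for all $\theta$, with probability at least $1/2$. Fact 2 also lets us minimize the sample mean. Since $\sum_cv_c^p\ell_c(\theta^*)^p\le\tau+\gamma V/16$, the minimizer then satisfies (2). Taking the best of $O(\log T)$ trials makes (2) hold in all rounds with probability $0.99$.

For $p\le2$ and $\ell\in[0,1]$ we have $(1-\gamma+\ell^p)^p\le1-\gamma+3\ell^p$. So a round replaces $V$ by at most $(1-\gamma/2)V+3\tau$. Since $V\le\tau$ initially, $V\le6\tau/\gamma$ holds throughout. The left side of (2) is thus at most $2\tau$.

Call $c$ *capped* in round $t$ if $\ell_c(\theta_t)=1$. If this happens in $M$ rounds, then

$$v_0\,2^{M-2\gamma T}\le v_0\,2^M(1-\gamma)^T\le(6\tau/\gamma)^{1/p}.$$

Choose $T$ so that $\gamma T\ge\log_2((6\tau/\gamma)^{1/p}/v_0)$. The bound $\mathrm{opt}(B)\le\|B\|$ allows this with $T=2^{O(r)}\mathrm{poly}(b)$, without knowing $\tau$. Then $M\le3\gamma T$.

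Let $\mu_c$ be $1/T$ times the sum of $\kappa_c(\theta_t)^p$ over the rounds in which $c$ is not capped. In those rounds $\kappa_c\le v_c\ell_c$, so $\sum_c\mu_c\le2\tau$. Define $q_c^p=\mu_c/\gamma$. At most $\gamma T$ uncapped rounds have cost above $q_c$, which gives (a). The contribution of line $c$ to (b) is at most $\mu_c+3\gamma q_c^p=4\mu_c$. ∎

We will average (1) over several templates. Each row and each column must be able to discard its expensive templates independently of the others, while the total weight on every entry remains exactly one.

**Claim 4:** For every integer $k_0\ge1$ there is $k=O(k_0)$ with the following property. For the subsets $E\subseteq\{1,\dots,k\}$ of size $k_0$, there are rational vectors $\alpha^E,\beta^E\in[0,2]^k$ that vanish on $E$ and satisfy

$$\langle\alpha^E,\beta^{E'}\rangle=k\quad\text{for all }E,E'.$$

They can be computed in time $2^{\mathrm{poly}(k)}$.

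**Proof:** Let $k$ be the least odd integer with $k\ge4(4C_0+1)^2k_0$, and let $\mathbf 1$ be the all-ones vector. Split $\mathbf 1^\perp$ uniformly at random into orthogonal subspaces $U_1,U_2$ of equal dimension. Each is distributed as the intersection of $\mathbf 1^\perp$ with a random subspace of dimension $(k+1)/2$. So for some splitting, both satisfy the inequality of Fact 4.

Tilting the subspaces by a small constant angle at most doubles $C_0$. By rounding an orthonormal basis inside $\mathbf 1^\perp$, we may thus assume that $U_1$ has a basis with $O(\log k)$-bit entries and that the constant is $2C_0$.

Let $x=z+t\mathbf 1$ with $z\in U_2$. Then $k|t|\le\|x\|_1$, so $\|z\|_1\le2\|x\|_1$ and $\|x\|_2\le(4C_0+1)\|x\|_1/\sqrt k$. It follows that $\|x_E\|_1\le\sqrt{k_0}\,\|x\|_2\le\|x\|_1/2$, and hence $\|x_E\|_1\le\|x_{E^c}\|_1$.

On these vectors the map $x_{E^c}\mapsto\sum_{a\in E}x_a$ is therefore well defined, and it has norm at most one with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it is represented by a vector in $[-1,1]^{E^c}$. Extend this vector by $-1$ on $E$ and call the result $g$. Then $g$ is orthogonal to $U_2$ and to $\mathbf 1$, so $g\in U_1$.

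Put $\alpha^E=\mathbf 1+g$, and construct $\beta^E\in\mathbf 1+U_2$ in the same way. Orthogonality gives the inner product $k$. To compute the vectors, try all bases with $O(\log k)$-bit entries and solve linear programs for each $E$. ∎

Say that a template *fails* line $c$ if the cost it assigns to $c$ exceeds $q_c$.

**Claim 5:** There are $k_0=O(r)$ and a constant $C'$ for which the following holds. Take $k$ from Claim 4, and draw $k$ templates independently and uniformly from a list satisfying Claim 3(a). With probability at least $0.9$, every line is failed by fewer than $k_0$ of them.

**Proof:** Consider any $N=1/(8\gamma)$ templates. The set of those that fail column $j$ is determined by the signs of $N2^{O(r)}$ affine functions of $(y_j,q_j)\in\mathbb R^{3r+1}$, because these variables occur only on the right-hand sides of the linear systems. The same holds for rows. By Fact 2, the lines have at most $(2^rN)^{Cr}$ distinct failure sets, where $C$ is an absolute integer constant independent of $C'$. Put $k_0=2Cr$.

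Draw $N$ independent templates from the list. Let $\pi$ be the probability that the first $k_0$ all fail a common line. Given such a line, none of the remaining templates fails it with probability at least $1-4\gamma N=1/2$. So $\{1,\dots,k_0\}$ is exactly a failure set with probability at least $\pi/2$.

By symmetry, the same is true of every set of $k_0$ positions. Therefore

$$\pi\le2(2^rN)^{Cr}\Big/\binom N{k_0}\le2\,(2^rk_0^2/N)^{Cr}.$$

Since $k=O(r)$, a large constant $C'$ gives $N\ge k_0$ and $2^k\pi\le0.1$. A union bound over subsets of the $k$ draws finishes the proof. ∎

**Claim 6:** A fast algorithm finds, with probability $0.99$, matrices $W_0,H_0\ge0$ of inner dimension $s_0=O(r^2)$ with $\|X-W_0H_0\|\le O(r^4)\,\mathrm{opt}(X)+\delta$.

**Proof:** Draw $\theta^1,\dots,\theta^k$ as in Claim 5, and put $Z_a=\sum_c\min(\kappa_c(\theta^a),q_c)^p$. By Claim 3(b) and Markov's inequality, $\sum_aZ_a\le80k\tau$ with probability at least $0.9$. Assume this event and the event of Claim 5.

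For each line $c$, let $E(c)$ index $k_0$ drawn templates of largest cost. All other drawn templates cost at most $q_c$. For these, compute the costs $\lambda_i^a,e_j^a$ and the witnesses $w_i^a,h_j^a$. For $a\in E(c)$, set these quantities to zero.

Let row $i$ of $W_0$ be the concatenation over $a$ of $\alpha_a^{E(i)}w_i^a/k$. Let column $j$ of $H_0$ be the concatenation of $\beta_a^{E(j)}h_j^a$. The inner dimension is $s_0=kR$. By (1) and Claim 4,

$$(W_0H_0)_{ij}=b_{ij}+\frac1k\sum_a\alpha_a^{E(i)}\beta_a^{E(j)}\lambda_i^ae_j^a .$$

Both $\|\lambda^a\|^p$ and $\|e^a\|^p$ are at most $Z_a$. With Claim 2, this gives

$$\|W_0H_0-B\|\le4(80k\tau)^{2/p}=O(r^3)\,\mathrm{opt}(B)+O(r^2)(m+n)^2v_0^2 .$$

Choose $v_0$ so that the last term is at most $\delta$. Finally, $\mathrm{opt}(B)\le\mathrm{opt}(X)+\|X-B\|=O(r)\,\mathrm{opt}(X)$ by Claim 1. ∎

### 3.2 Correctness of the Refinement

To reach the factor $1+\epsilon$ we must fit $X$ itself, whose columns do not lie in a space of low dimension. The next claim shows that a sample whose size is independent of $m$ is still enough. Write

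$$F_W(x)=\min\big(1,\operatorname{dist}(x,\operatorname{cone}W)\big)^p,\qquad \operatorname{cone}W=\{Wh:h\ge0\}.$$

**Claim 7:** For $s\ge1$ and $\eta\in(0,1)$ there is $N=\mathrm{poly}(s/\eta)$ with the following property. If $x_1,\dots,x_N\in\mathbb R^m$ lie within distance $1$ of a subspace $U$ of dimension at most $s$, then the class $\{F_W:W\in\mathbb R^{m\times s}\}$ has Rademacher average $O(\eta)$ on these points.

**Proof:** Write $x_j=\bar x_j+\rho_j$ with $\bar x_j\in U$ and $\|\rho_j\|\le1$. Let $\xi_j\in\mathbb R^s$ be the coordinates of $\bar x_j$ in a fixed basis of $U$. Put $D=2s$. For each $W$, let the columns of $P\in\mathbb R^{m\times D}$ be an Auerbach basis of $U+\operatorname{span}W$. Write $\bar x_j=PM\xi_j$ and $W=PZ$. If a dimension is smaller than stated, pad with zeros.

*Discretization.* Let $\mathcal G$ be a grid in $[-2,2]^D$ of spacing at most $\eta/D$, with $\ln|\mathcal G|=O(D\log(D/\eta))$. Call $z\in\mathcal G$ *admissible* for $j$ if $\|Zh-M\xi_j-z\|_\infty\le\eta/D$ for some $h\ge0$. In that case $\|\rho_j-Pz\|$ is within $\eta$ of $\|x_j-Wh\|$.

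Conversely, suppose $h\ge0$ and $\|x_j-Wh\|\le1$. Then $\|Wh-\bar x_j\|\le2$, so $Zh-M\xi_j\in[-2,2]^D$ by Fact 1, and the nearest grid point is admissible. Hence

$$\Big|F_W(x_j)-\min\Big(1,\min_{z\text{ admissible for }j}\|\rho_j-Pz\|^p\Big)\Big|\le2\eta. \tag{3}$$

*Removing the dependence on $m$.* For real $a,u$, put $\psi(a,u)=(|a|^p+|u|^p-|a-u|^p)/2$. For $p=2$ this equals $au$. For $p=1$ it equals $\min(|a|,|u|)$ or $0$. In both cases $\psi(a,u)^2\le|a|^p|u|^p$, and

$$\|\rho_j-Pz\|^p=\|\rho_j\|^p+\|Pz\|^p-2\sum_i\psi(\rho_{ij},(Pz)_i). \tag{4}$$

Let $\mu_i=(2\sum_k|P_{ik}|)^p$. Then $|(Pz)_i|^p\le\mu_i$ on $\mathcal G$, and $\sum_i\mu_i\le4D^2$. Let $t=\mathrm{poly}(D/\eta)$ be sufficiently large.

For the second term of (4), sample $t$ rows of $P$ with probabilities proportional to $\mu_i$ and rescale them. This gives an unbiased estimate of $\|Pz\|^p$ that is an average of terms bounded by $4D^2$. By Fact 3, there is a matrix $Q\in\mathbb R^{t\times D}$ such that $\|Qz\|^p$ is within $\eta$ of $\|Pz\|^p$ on all of $\mathcal G$.

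For the third term, fix a probability vector $\pi$ with $\pi_i\ge\frac1N\sum_j|\rho_{ij}|^p$. This vector does not depend on $W$. Draw a list $I$ of $t$ independent indices from $\pi$, and estimate the sum in (4) by

$$\frac1t\sum_{i\in I}\psi(\rho_{ij},(Pz)_i)/\pi_i .$$

The estimate is unbiased, and its terms are bounded in absolute value by $\Psi_j(i)=(|\rho_{ij}|^p\mu_i)^{1/2}/\pi_i$. Moreover,

$$\frac1N\sum_j\mathbb E_{i\sim\pi}\Psi_j(i)^2\le\sum_i\mu_i\le4D^2 .$$

By Fact 3 and Jensen's inequality, the largest estimation error over $\mathcal G$ is at most $\eta$ on average over $I$ and $j$.

Substitute the two estimates into (4) and minimize over admissible $z$. Clip the result to $[0,1]$, round it down to a multiple of $\eta$, and call it $\hat F_{W,I}(j)$. By (3), every $W$ satisfies

$$\mathbb E_I\,\frac1N\sum_j|F_W(x_j)-\hat F_{W,I}(j)|\le6\eta .$$

The law of $I$ does not depend on $W$, and a supremum of expectations is at most the expected supremum. So the Rademacher average of $\{F_W\}$ is at most $6\eta$ plus the expectation over $I$ of the Rademacher average of $\{\hat F_{W,I}\}$.

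*Counting.* For fixed $I$, the vector $\hat F_{W,I}$ depends only on $M$, $Z$, $Q$ and the rows of $P$ indexed by $I$. These are $O(D^2+tD)$ real numbers. Admissibility is the solvability of a linear system of size $O(D)$. Each estimate of (4) becomes a polynomial once the signs inside $O(t)$ absolute values are fixed.

Thus $\hat F_{W,I}$ is determined by the signs of $N|\mathcal G|2^{O(D+t)}/\eta$ polynomials of degree $O(D)$. By Fact 2, it takes at most $\exp(\mathrm{poly}(D/\eta)\log N)$ values. Fact 3 now gives the claim. ∎

An *$(s,\epsilon)$-solver* for a class of matrices is a fast algorithm that, given $X$ in the class and $\delta>0$, returns $W,H\ge0$ of inner dimension $s$ such that, with probability at least $0.9$,

$$\|X-WH\|^p\le(1+\epsilon)\,\mathrm{opt}(X)^p+\delta .$$

**Claim 8:** Let $r\le s=O(r^2)$ and $\epsilon\le1$. There is $N=\mathrm{poly}(r/\epsilon)$, independent of $m$, for which the following holds. An $(s,\epsilon)$-solver for matrices with $m$ rows and at most $N$ columns yields an $(s_0+s,2\epsilon)$-solver for all matrices with $m$ rows.

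**Proof:** Compute $W_0$ by Claim 6, with a sufficiently small additive error. Let $v_j$ be the least power of two that is at least $\operatorname{dist}(x_j,\operatorname{cone}W_0)$ and at least $\delta/(8n)$. Then

$$V:=\sum_jv_j^p\le\Lambda\,\mathrm{opt}(X)^p+\delta,\qquad 1\le\Lambda=O(r^8).$$

Put $\eta=\epsilon/(4\Lambda)$. Let the random vector $x$ equal $x_j/v_j$ with probability $v_j^p/V$. It lies within distance $1$ of $\operatorname{span}W_0$. For every $W$,

$$\min_{H\ge0}\|X-[W_0,W]H\|^p\le\sum_j\min\big(v_j,\operatorname{dist}(x_j,\operatorname{cone}W)\big)^p=V\,\mathbb EF_W(x). \tag{5}$$

Draw $N$ independent copies of $x$, and let $\bar F_W$ be the sample mean of $F_W$. By Claim 7 and Fact 3, we can choose $N=\mathrm{poly}(r/\epsilon)$ so that, with probability $0.9$, all $W$ with $s$ columns satisfy $|\bar F_W-\mathbb EF_W|\le\eta$.

For every subset $J$ of the sample, run the given solver with additive error $\eta$ on the matrix $Y_J$ formed by those vectors. Let $W_J$ be the basis it returns. Output the best of the bases $[W_0,W_J]$.

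Let $W^*$ be an optimal basis for $X$, so that $V\,\mathbb EF_{W^*}\le\mathrm{opt}(X)^p$. Let $J$ consist of the sample vectors at distance less than $1$ from $\operatorname{cone}W^*$. Then $\mathrm{opt}(Y_J)^p+N-|J|\le N\bar F_{W^*}$. If the solver succeeds on this one subset,

$$N\bar F_{W_J}\le(1+\epsilon)\,\mathrm{opt}(Y_J)^p+\eta+N-|J|\le(1+\epsilon)N\bar F_{W^*}+\eta .$$

Therefore $\mathbb EF_{W_J}\le(1+\epsilon)\mathbb EF_{W^*}+4\eta$. By (5), the $p$-th power of the output error is at most

$$(1+\epsilon)\,\mathrm{opt}(X)^p+4\eta V\le(1+2\epsilon)\,\mathrm{opt}(X)^p+\delta .$$

This proves the claim. ∎

**Proof of Theorem 3.1:** Suppose first that both dimensions are $\mathrm{poly}(r/\epsilon)$. Take the entries of $W$, $H$ and $|X-WH|$ as variables. Fact 2 and a binary search on the error then give an $(r,\epsilon)$-solver.

Claim 8 turns this into an $(s_0+r,2\epsilon)$-solver for matrices with $\mathrm{poly}(r/\epsilon)$ rows and any number of columns. The problem is invariant under transposition, so we have the same solver for matrices with $\mathrm{poly}(r/\epsilon)$ columns and any number of rows.

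A second application of Claim 8 gives a $(2s_0+r,4\epsilon)$-solver for all matrices. The sample sizes are not circular, because $s_0$ depends only on $r$. Replace $\epsilon$ by $\epsilon/4$ and $\delta$ by $\delta^p$, and take $p$-th roots. The time bound is verified next. ∎

### 3.3 Running Time and Precision

Call a quantity *small* if it is at most $2^{\mathrm{poly}(r/\epsilon)}\mathrm{poly}(b)$. The numbers of rounds, repetitions and subsets are small, and the recursion has depth two.

**Regression:** Each distance from a column to a span or a cone is a minimization in $O(r^2)$ variables. For $p=2$, form the Gram matrix and try all supports. For $p=1$, the epigraph is a polyhedron whose inequalities have small bit length, and separating from it takes one pass over the $m$ entries. The ellipsoid method [11] finds an exact optimum with a small number of passes.

**Sampling:** Round the weights up to powers of two and correct by rejection. This avoids adding fractions with many different denominators. Stopping after a small number of attempts changes the success probability negligibly. The rounded weights also identify the best trial in Claim 1 up to a factor of two.

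**Templates:** Each template is a real algebraic point of degree $2^{\mathrm{poly}(r)}$ and small bit length. The cost and witness of a line solve an LP of size $O(r)$. Enumerating basic solutions finds them in small time, and costs can be compared in small time [3]. The caps in Claim 3 are dyadic and gain $O(r)$ bits per round.

**Rounding:** We round every returned factorization to non-negative dyadic numbers, and compare total errors at the same precision. A small number of bits makes the resulting changes a negligible fraction of the additive error allowed at that level. Dyadic inputs to the inner calls are scaled to integers.

All numbers thus have small bit length, and the total time is $mn$ times a small quantity.

## 4 COMPARISON WITH COLUMN SELECTION

Since $\mathrm{opt}(X)\le\mathrm{sep}(X)$, Theorem 3.1 also competes with the best choice of $r$ columns. We now show that no efficient rounding of the LP of [21] to $O(r)$ columns can do this, under a standard complexity assumption. In this section $p=1$.

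THEOREM 4.1. *Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH). Fix an integer $C\ge1$ and a constant $a>0$. No bounded-error algorithm running in time $f(r)$ times a polynomial in the input size finds, for every $X\ge0$, a set $K$ of at most $Cr$ columns with*

$$\min_{H\ge0}\|X-X_KH\|\le n^{1-a}\,\mathrm{sep}(X).$$

*This holds even if the columns of $X$ are distinct and each sums to one.*

**Proof:** We use the hardness of unique set cover due to Manurangsi [17]. The input is a family $\mathcal S$ of distinct nonempty subsets of a set $\mathcal U$, and an integer $k$. Under randomized Gap-ETH, no algorithm running in time $f(k)$ times a polynomial distinguishes the following cases:

(i) some $k$ sets partition $\mathcal U$;

(ii) no $g=3Ck$ sets cover $\mathcal U$.

Index the rows of $X$ by three disjoint copies of $\mathcal U$. For each copy and each $S\in\mathcal S$, include as a column the indicator of $S$ in that copy, scaled to sum to one. Let $t_1,t_2,t_3$ be the scaled indicators of the three copies. Include the $M$ further columns

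$$x(\sigma)=\sigma^2t_1+2\sigma(1-\sigma)t_2+(1-\sigma)^2t_3,\qquad\sigma=\tfrac1{M+1},\dots,\tfrac M{M+1}.$$

Set $r=3k$. In case (i), the three copies of the partition generate every $x(\sigma)$ exactly. Each other column costs at most one, so $\mathrm{sep}(X)\le3|\mathcal S|$.

In case (ii), let $|K|\le g$. Each copy of $\mathcal U$ has a row on which all selected set columns vanish. Put $\Delta=1/(8g)$. If $M>4g$, at least $M/2$ of the parameters $\xi$ are at distance at least $\Delta$ from every selected $\sigma$. For such a $\xi$, consider the linear functional on these three rows with coefficients

$$(1-\xi)^2-\Delta^2,\qquad-\xi(1-\xi)-\Delta^2,\qquad\xi^2-\Delta^2 .$$

The coefficients lie in $[-1,1]$, and the value at $x(\sigma)$ is $((\sigma-\xi)^2-\Delta^2)/|\mathcal U|$. The functional is non-negative on all selected columns and equals $-\Delta^2/|\mathcal U|$ at $x(\xi)$. The total error is therefore at least $M\Delta^2/(2|\mathcal U|)$.

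For some $M$ polynomial in $k|\mathcal U||\mathcal S|$, this exceeds $3|\mathcal S|(M+3|\mathcal S|)^{1-a}$. The error of the returned set, which an LP computes, would then distinguish the two cases. ∎

## 5 CONCLUSIONS AND FUTURE WORK

For fixed $r$ and $\epsilon$, the optimal total $L_1$ or Frobenius error of NMF can be approached within a factor $1+\epsilon$, up to a rounding term, in near-linear time and with inner dimension $O(r^2)$. This needs no assumption on the data. The dependence on $r$ and $\epsilon$ is exponential, and we make no claim of practical speed.

Three questions remain open. The first is whether inner dimension $O(r)$ suffices. The second is whether Theorem 4.1 extends from $O(r)$ to $\mathrm{poly}(r)$ selected columns. The third is whether time polynomial in $r$ is possible when the benchmark is only $\mathrm{sep}(X)$ and the basis is unrestricted.
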